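# A short proof of the truncation-error bounds for long-range-fast-decay restricted Boltzmann machine states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Clark introduced long-range-fast-decay (LRFD) restricted Boltzmann machine (RBM) states, which have infinitely many hidden nodes. They proved that these states are well defined and bounded two kinds of error caused by keeping finitely many nodes. We give a short, self-contained proof of these results, with the same bounding functions and on at least the same range. A single power-series estimate shows that the discarded nodes multiply each amplitude by a number in a small disk about 1. Convergence follows at once, and both error bounds follow from one estimate of an overlap. The argument also gives more: the squared state-vector error is quadratic, rather than linear, in the weight of the discarded nodes, and the expectation-value bound holds for every observable of norm at most 1. An example shows that both new bounds are optimal at leading order up to a factor of two.

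## I. Introduction

The restricted Boltzmann machine (RBM) is a widely used variational ansatz for quantum spin systems [1]. Its cost is set by the number of hidden nodes, so it is natural to ask how much of a network can be discarded at a given accuracy. Pruning of RBMs has been studied numerically [2,3], and the analogous question for matrix product states has a rigorous answer [4].

Pan and Clark [5] (see also Ref. [6]) answered the question for long-range-fast-decay (LRFD) RBMs. Their main theorem, Lemma 3 of Ref. [5], bounds the truncation error of the normalized state vector and of the expectation value of any Pauli string. Their complexity estimates are consequences of it.

Their proof is the only one known to us. It writes the product of the discarded factors in polar form, bounds the modulus from above and from below, and bounds the argument. The moduli and the arguments are shown to be Cauchy sequences and are then recombined. Finally, each kind of error is given its own calculation, and the second relies on the matrix structure of Pauli strings.

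Here we estimate the distance of that product from 1 directly. We proceed as follows:

1. In Sec. II A, we recall the LRFD conditions and state a relative-error bound, which implies convergence.
2. In Sec. II B, we state the theorem of Pan and Clark together with the sharper bounds through which we prove it.
3. In Sec. II C, we recover the complexity estimates and improve their dependence on the state-vector error.

Appendixes A and B contain the whole proof. Appendix C shows that the new bounds are nearly attained.

The LRFD class, the idea of comparing the discarded product with 1, and the counting estimate (A1) are due to Pan and Clark. Our other tools are classical. The majorization of a product by absolute values is the standard device for infinite products [7, Lemma 15.3]. The overlap estimate is a reverse Schwarz inequality, as in Ref. [8], and the passage to observables is a form of the relation between trace distance and fidelity for pure states [9, Sec. 9.2]. Duque et al. [10, Lemma B.2] recently obtained a quadratic infidelity bound for neural quantum states from separate assumptions on modulus and phase. Our contribution is the observation that these classical tools give the full theorem without any separation of modulus and phase. Every estimate we use is proved below.

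## II. RBM wave functions and their truncation

Consider $L$ spins on a ring, with configurations $\vec\sigma\in\{\pm1\}^L$. An RBM with $N_h$ hidden nodes and complex parameters $a_j$, $b_k$, $W_{j,k}$ defines the unnormalized vector $|\Psi^{(L,N_h)}\rangle$ with amplitudes

$$
\psi^{(L,N_h)}(\vec\sigma)=\prod_{j=1}^{L}e^{a_j\sigma_j}\prod_{k=1}^{N_h}\cosh\theta_k(\vec\sigma),
\qquad
\theta_k(\vec\sigma)=b_k+\sum_{j=1}^{L}\sigma_jW_{j,k}. \tag{1}
$$

The parameters may depend on $L$. As in Ref. [5], the hidden nodes are grouped into *levels* of $L$ nodes, so that node $k$ lies in level $\tilde k=\lceil k/L\rceil$. Truncations keep whole levels: $N_h=nL$.

### A. Long-range-fast-decay RBMs and their convergence

Set $\beta_1=3\sqrt{2\ln2}/\pi$ and $\beta_2=3\sqrt3/\pi$, and note that $\beta_1>1$. An RBM with infinitely many hidden nodes is an LRFD RBM if, after a reordering of those nodes, the following two conditions hold [5].

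**Condition 1** (*weights*). There are an integer $\tilde k_s\ge0$ and nonnegative, nonincreasing functions $\lambda_R$, $\lambda_I$, $\mu$, all independent of $L$, such that every node $k>\tilde k_sL$ has a center site $j_c$ with

$$
|\operatorname{Re}W_{j,k}|\le\lambda_R(\tilde k)\,\mu(|j-j_c|_{\rm circ}),
\qquad
|\operatorname{Im}W_{j,k}|\le\lambda_I(\tilde k)\,\mu(|j-j_c|_{\rm circ}) \tag{2}
$$

for all $j$. Here $|\cdot|_{\rm circ}$ is the distance on the ring. Moreover, $\mu\le\mu_0<\infty$ and $\sum_{\tilde k>\tilde k_s}[\lambda_R^2(\tilde k)+\beta_1^2\lambda_I^2(\tilde k)]<\infty$.

**Condition 2** (*biases*). For every $k>\tilde k_sL$,

$$
|\operatorname{Re}b_k|\le\lambda_R(\tilde k)\,\mu(0),
\qquad
|\operatorname{Im}b_k|\le\lambda_I(\tilde k)\,\mu(0). \tag{3}
$$

Reference [5] also takes $j_c$ to be the most strongly coupled site and requires the centers within a level to be distinct. We need neither assumption.

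For $n\ge\tilde k_s$, define

$$
\lambda^2=\frac{\lambda_R^2+\lambda_I^2}{2},\qquad
P(n)=\sum_{\tilde k>n}\lambda^2(\tilde k),\qquad
Q(L)=\Big(\sum_{r=0}^{\lfloor L/2\rfloor}\mu(r)\Big)^2, \tag{4}
$$

$$
x=x_n=LQ(L)P(n),\qquad \delta=\delta_n=e^{4x_n}-1. \tag{5}
$$

The theorem in Ref. [5] is stated for odd $L$ and $\lambda_R=\lambda_I=\lambda$. In that case $P$ and $Q$ are exactly the functions used there. For fixed $L$, both $x_n$ and $\delta_n$ decrease to zero as $n\to\infty$.

Appendix A proves that the limit $|\Psi^{(L,\infty)}\rangle=\lim_{M\to\infty}|\Psi^{(L,M)}\rangle$ exists and that, for every $n\ge\tilde k_s$,

$$
\big\|\,|\Psi^{(L,\infty)}\rangle-|\Psi^{(L,nL)}\rangle\big\|\le\delta_n\,\big\|\,|\Psi^{(L,nL)}\rangle\big\|. \tag{6}
$$

The idea is that $\cosh$ has nonnegative Taylor coefficients. A product of hyperbolic cosines can therefore only move farther from 1 when each argument is replaced by its modulus.

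### B. Truncation errors at fixed system size

Let a tilde denote normalization. This presupposes $|\Psi^{(L,\infty)}\rangle\ne0$, and then the truncations in Eq. (6) are nonzero too. The two errors are

$$
\varepsilon_1=\big\|\,|\tilde\Psi^{(L,\infty)}\rangle-|\tilde\Psi^{(L,N_h)}\rangle\big\|^2,
\qquad
\varepsilon_2=\big|\langle\hat B\rangle^{(L,\infty)}-\langle\hat B\rangle^{(L,N_h)}\big|, \tag{7}
$$

where the expectation values are taken in the normalized states. The bounding functions of Pan and Clark are

$$
F_1(x)=2-2e^{-2(1+\beta_1^2)x}\cos(4\beta_2x), \tag{8}
$$

$$
F_2(x)=\max\big\{e^{4x}-1,\;1-e^{-4\beta_1^2x}\big\}
+\max\big\{|e^{(4+8i\beta_2)x}-1|,\;|e^{(-4\beta_1^2+8i\beta_2)x}-1|\big\}. \tag{9}
$$

We have written their two square roots as moduli, using $|Re^{i\phi}-1|^2=R^2-2R\cos\phi+1$. Expanding as $x\to0^+$ gives $F_i(x)=c_ix+\mathcal O(x^2)$, with their constants $c_1=4(1+\beta_1^2)$ and $c_2=4\beta_1^2+4(\beta_1^4+4\beta_2^2)^{1/2}$.

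**Lemma 3** (*bounds on truncation errors*). Let an RBM satisfy Conditions 1 and 2, and let $\hat B$ be Hermitian with operator norm at most 1. If $N_h=nL$ with $n\ge\tilde k_s$ and $x=LQ(L)P(n)\le1/8$, then

$$
\varepsilon_1\le2-2\sqrt{1-\delta^2}\le F_1(x), \tag{10}
$$

$$
\varepsilon_2\le2\delta\le F_2(x). \tag{11}
$$

In particular, these bounds hold for all $N_h>n_\Theta(L)L$, where $n_\Theta(L)$ is any integer greater than $\tilde k_s$ with $LQ(L)P(n_\Theta)\le1/8$.

This contains Lemma 3 of Ref. [5] in full. Pauli strings are Hermitian and have norm 1. The threshold there, inequality (B11) of Ref. [5], requires $4\beta_2x\le\pi/4$, that is,

$$
x\le\frac{\pi^2}{48\sqrt3}\approx0.1187<\frac18 .
$$

Our range therefore includes theirs.

The proof is in Appendix B. Geometrically, Eq. (6) says that the two states make an angle of at most $\arcsin\delta$. Normalization does not change this angle, and the angle controls both errors.

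The middle terms of Eqs. (10) and (11) are $16x^2+\mathcal O(x^3)$ and $8x+\mathcal O(x^2)$. Pan and Clark observed from their numerics that the order of their first bound left room for improvement, and Eq. (10) supplies that improvement. Appendix C gives LRFD RBMs with $\varepsilon_1=8x^2+\mathcal O(x^3)$ and $\varepsilon_2=4x+\mathcal O(x^2)$, so neither exponent can be raised.

### C. Scaling of complexity

Let $N_h^*(L,\varepsilon_0)$ be the least $N_h$ for which a given error is at most $\varepsilon_0\in(0,1]$. For $x\le1/8$, convexity gives $\delta\le8(\sqrt e-1)x\le16x/3$. Lemma 3 then yields $\varepsilon_1\le2\delta^2\le64x^2$ and $\varepsilon_2\le11x$. Hence

$$
N_h^*(L,\varepsilon_0)\le L\,\min\{n\ge\tilde k_s:\ LQ(L)P(n)\le x_*\},
\qquad
x_*=\begin{cases}\sqrt{\varepsilon_0}/8&\text{for }\varepsilon_1,\\[2pt] \varepsilon_0/11&\text{for }\varepsilon_2.\end{cases} \tag{12}
$$

This is an explicit form of the complexity estimate in Ref. [5]. Since $Q(L)\le\mu_0^2L^2$, it gives the following bounds.

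| Level decay | $P(n)$ | Bound on $N_h^*$ |
|---|---|---|
| $\lambda(\tilde k)=\gamma^{-\tilde k}$, $\gamma>1$ | $\mathcal O(\gamma^{-2n})$ | $\mathcal O\big(L\ln(L/x_*)\big)$ |
| $\lambda(\tilde k)=\tilde k^{-\alpha}$, $\alpha>1/2$ | $\mathcal O(n^{1-2\alpha})$ | $\mathcal O\big([L^{2\alpha}Q(L)/x_*]^{1/(2\alpha-1)}\big)$ |
| slow | $\mathcal O(1/\ln n)$ | $L\exp[\mathcal O(LQ(L)/x_*)]$ |

Taking $Q(L)=\mathcal O(1)$, $\mathcal O(\ln^2L)$ or $\mathcal O(L^2)$ gives the cases in Table I of Ref. [5], where the constant in the last exponent is left implicit. For the state-vector error, $1/\varepsilon_0$ is replaced throughout by $1/\sqrt{\varepsilon_0}$.

## III. Summary

The convergence of LRFD RBM states and both truncation bounds of Pan and Clark follow from the single relative-error estimate (6). The proof needs no lower bound on a modulus, no estimate of a phase, and no special property of Pauli strings. The constants $\beta_1$ and $\beta_2$ enter only in the final comparison with $F_1$ and $F_2$. The resulting bounds have the optimal order in the weight of the discarded nodes. We do not address the separate conjecture of Ref. [5] that a wide range of ground states have LRFD representations.

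## Appendix A: Proof of convergence and of the relative-error bound

*Proof.* Fix $L$ and $n\ge\tilde k_s$. On the ring, one site is at distance 0 from $j_c$, and at most two sites are at each positive distance. The bias contributes a second copy of $\mu(0)$. So Conditions 1 and 2 give, for $k>\tilde k_sL$ and every $\vec\sigma$,

$$
|\operatorname{Re}\theta_k|\le2\lambda_R(\tilde k)\sqrt{Q(L)},
\qquad
|\operatorname{Im}\theta_k|\le2\lambda_I(\tilde k)\sqrt{Q(L)}. \tag{A1}
$$

Thus $|\theta_k|^2\le8Q(L)\lambda^2(\tilde k)$. Each level has $L$ nodes, so $\sum_{k>nL}|\theta_k|^2\le8x_n$.

Let $M\ge nL$. The function $\prod_{k=nL+1}^{M}\cosh\theta_k-1$ is a power series in the $\theta_k$ with nonnegative coefficients. Also, $\cosh s\le e^{s^2/2}$ for real $s$, because $(2p)!\ge2^pp!$. Therefore

$$
\Big|\prod_{k=nL+1}^{M}\cosh\theta_k-1\Big|
\le\prod_{k=nL+1}^{M}\cosh|\theta_k|-1
\le e^{4x_n}-1=\delta_n. \tag{A2}
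$$

Multiplying by $|\psi^{(L,nL)}(\vec\sigma)|$, squaring and summing over $\vec\sigma$ gives

$$
\big\|\,|\Psi^{(L,M)}\rangle-|\Psi^{(L,nL)}\rangle\big\|\le\delta_n\,\big\|\,|\Psi^{(L,nL)}\rangle\big\|. \tag{A3}
$$

The case $n=\tilde k_s$ shows that the sequence $|\Psi^{(L,M)}\rangle$ is bounded. Since $\delta_n\to0$, Eq. (A3) then shows that it is Cauchy, and so it converges. Letting $M\to\infty$ gives Eq. (6). ∎

## Appendix B: Proof of the bounds on truncation errors

*Proof of Lemma 3.* Since $x\le1/8$, we have $\delta\le\sqrt e-1<2/3$. Let $u$ and $v$ be the normalized truncated and full states, and put

$$
c=\operatorname{Re}\langle u|v\rangle,
\qquad
t=\big\|\,|\Psi^{(L,\infty)}\rangle\big\|\,\big/\,\big\|\,|\Psi^{(L,N_h)}\rangle\big\|>0 .
$$

Equation (6) reads $\|tv-u\|^2=t^2-2tc+1\le\delta^2$. By the inequality of arithmetic and geometric means,

$$
c\ge\frac{t^2+(1-\delta^2)}{2t}\ge\sqrt{1-\delta^2}. \tag{B1}
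$$

Both errors are now bounded:

$$
\varepsilon_1=2-2c\le2-2\sqrt{1-\delta^2}, \tag{B2}
$$

$$
\varepsilon_2=\big|\operatorname{Re}\langle v-u|\hat B|v+u\rangle\big|
\le\|v-u\|\,\|v+u\|=2\sqrt{1-c^2}\le2\delta. \tag{B3}
$$

The first equality in Eq. (B3) holds because the cross term $\langle v|\hat B|u\rangle-\langle u|\hat B|v\rangle$ is purely imaginary.

It remains to compare with $F_1$ and $F_2$. In each maximum in Eq. (9), the first entry is at least $e^{4x}-1=\delta$. Hence $F_2(x)\ge2\delta$.

For $F_1$, the bound $\delta<2/3$ gives

$$
(1-\delta^2)(1+\delta)^2=1+\delta\,(2-2\delta^2-\delta^3)\ge1 .
$$

Together with $\beta_1>1$, this yields

$$
\sqrt{1-\delta^2}\ge\frac1{1+\delta}=e^{-4x}\ge e^{-2(1+\beta_1^2)x}\cos(4\beta_2x), \tag{B4}
$$

which is the second inequality in Eq. (10). The statement about $n_\Theta(L)$ follows because $P(n)$ decreases to zero. ∎

## Appendix C: LRFD RBMs that nearly attain the bounds

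This example is not needed for Lemma 3. Take $L\ge3$, $\tilde k_s=1$, and any positive, nonincreasing, square-summable function $\lambda=\lambda_R=\lambda_I$. Let $\mu(0)=1$ and $\mu(r)=0$ for $r>0$, so that $Q(L)=1$. For $j=1,\dots,L$, with $\sigma_{L+1}=\sigma_1$, give the $j$-th node of level $\tilde k$ the argument

$$
\theta=\frac{i\pi}{4}(\sigma_j-\sigma_{j+1})\quad(\tilde k=1),
\qquad
\theta=(1+i)\lambda(\tilde k)(1+\sigma_j)\quad(\tilde k\ge2). \tag{C1}
$$

Conditions 1 and 2 hold.

The first level imposes a constraint through imaginary weights, a familiar device [11]. It contributes 1 on the all-up and all-down configurations $|{\Uparrow}\rangle$ and $|{\Downarrow}\rangle$, and 0 on all others. Each later level contributes 1 on $|{\Downarrow}\rangle$ and $g_{\tilde k}^L$ on $|{\Uparrow}\rangle$, where $g_{\tilde k}=\cosh[2(1+i)\lambda(\tilde k)]\ne0$.

By Eq. (A2), the product $G=\prod_{\tilde k\ge2}g_{\tilde k}$ converges and is nonzero. Choose all $a_j$ equal to a number $a$ with $e^{2a}G=1$. Then, for $n\ge1$,

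$$
|\Psi^{(L,\infty)}\rangle=e^{-aL}\big(|{\Uparrow}\rangle+|{\Downarrow}\rangle\big),
\qquad
|\Psi^{(L,nL)}\rangle=e^{-aL}\big(T^{-1}|{\Uparrow}\rangle+|{\Downarrow}\rangle\big), \tag{C2}
$$

with $T=\prod_{\tilde k>n}g_{\tilde k}^L$.

On $|{\Uparrow}\rangle$, the discarded nodes satisfy $\frac12\sum\theta_k^2=4ix$ and $\frac12\sum|\theta_k|^2=4x$. Applying the majorization in Eq. (A2) to the terms of degree at least four gives $|T-1-4ix|\le e^{4x}-1-4x$. Thus, after a common phase is removed, the normalized states are

$$
v=\frac{|{\Uparrow}\rangle+|{\Downarrow}\rangle}{\sqrt2},
\qquad
u=\frac{(1-4ix)|{\Uparrow}\rangle+|{\Downarrow}\rangle}{\sqrt2}+\mathcal O(x^2). \tag{C3}
$$

The Pauli string $\hat B=\hat\sigma_1^y\hat\sigma_2^x\cdots\hat\sigma_L^x$ acts on the span of $|{\Uparrow}\rangle$ and $|{\Downarrow}\rangle$ as $\hat\sigma^y$. Therefore, as $x\to0$,

$$
\varepsilon_1=8x^2+\mathcal O(x^3),\qquad\varepsilon_2=4x+\mathcal O(x^2), \tag{C4}
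$$

with implied constants independent of $L$ and $\lambda$. The leading terms are half of those of the new bounds in Lemma 3.
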